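# The Price of Overparameterization for Preconditioned Subgradient Algorithms in Low-rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how overestimating the rank slows down preconditioned subgradient algorithms whose step sizes and damping parameters are tuned perfectly. Let $k$ be the excess rank, and let $\chi$ be the ratio of the Lipschitz and sharpness constants of a convex loss. For every sufficiently large $\chi$, we construct an instance on which *every* sequence of step sizes and damping parameters needs $\Omega(k^{1/4-O(\chi^{-1/2})}\log(1/\epsilon))$ iterations to reach relative accuracy $\epsilon$. The instance consists of a loss, a choice of subgradients and an arbitrarily accurate initialization, in dimension polynomial in the rank and the number of iterations. The bound covers the vanilla, scaled, damped and Levenberg–Marquardt subgradient methods. We then show that the exponent $1/4$ cannot be increased. Given a good initialization, the optimal value and the constants of the loss, randomized damping with rebalanced factors needs only $O(\chi^2(\chi+\log^2k)\,k^{1/4}\log(1/\epsilon))$ iterations, whatever the condition number of the sought matrix.

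## 1. Introduction

Robust low-rank matrix recovery is often posed as the minimization of a convex, non-smooth loss $f$ over products $X=LR^\top$, where $L\in\mathbb R^{m\times d}$ and $R\in\mathbb R^{n\times d}$. The rank $r$ of the ground truth $X_\star$ is rarely known, so one takes $d>r$. We call $k=d-r$ the *excess rank*.

The subgradient method on the factors is slow when $X_\star$ is ill-conditioned or $k>0$. A standard remedy is the preconditioned update

$$
\begin{aligned}
L_{t+1}&=L_t-\eta_tS_tR_t(R_t^\top R_t+\lambda_tI)^{-1},\\
R_{t+1}&=R_t-\eta_tS_t^\top L_t(L_t^\top L_t+\lambda_tI)^{-1},
\end{aligned}\qquad S_t\in\partial f(L_tR_t^\top).\tag{1}
$$

For $d=r$ and $\lambda_t=0$, Tong et al. (2021) proved a local iteration complexity of $O(\chi^2\log(1/\epsilon))$. Giampouras et al. (2025) proposed the Overparameterized Preconditioned Subgradient Algorithm (OPSA), which is (1) with constant damping and Polyak's step size, and stated the same complexity for $d>r$. Later, Díaz et al. (2025) proved local linear convergence for a Levenberg–Morrison–Marquardt (LMM) method whose damping decreases with the error. Their step size condition becomes more restrictive as $k$ grows.

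Each of these works analyzes particular parameter rules, and the choice of rule can matter greatly. For smooth losses, occasional long steps turn sublinear convergence into nearly linear convergence (Davis et al., 2024). This leads to the following question.

> **Q:** *Can **any** choice of step sizes and damping parameters give a rate that depends **only on $\chi$**? If not, what is the best possible dependence on the **excess rank**?*

**Table 1.** Iterations needed to halve the error, as a function of $k$ at fixed $\chi$. Upper bounds are local. The lower bound requires $\chi\ge2^{21}$ and large dimension.

| Algorithm | Parameters | Dependence on $k$ |
|---|---|---|
| ScaledSM (Tong et al., 2021) | no damping | guarantee requires $k=0$ |
| OPSA (Giampouras et al., 2025) | constant damping | stated as $O(1)$; see Corollary 5.5 |
| LMM (Díaz et al., 2025) | damping proportional to the error | guarantee no better than $k^{1/2}$ |
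| **All of the above** (Theorem 5.3) | **arbitrary** | $\Omega(k^{1/4-182/\sqrt\chi})$ |
| **Algorithm 1** (Theorem 5.4) | **random damping** | $O(k^{1/4}\log^2k)$ |

### 1.1 Main Contributions

- We answer the first part of Q negatively. For large constant $\chi$ and large dimension, Theorem 5.3 gives one instance on which all parameter sequences suffer a slowdown polynomial in $k$. Steps may be arbitrarily long, random, or chosen with knowledge of $X_\star$ and of the entire loss.
- We give a randomized damping schedule for (1), with rebalanced factors, whose local complexity grows as $k^{1/4}$ up to logarithms (Theorem 5.4). The best exponent of $k$ therefore tends to $1/4$ as $\chi\to\infty$.
- We deduce that the main theorem of Giampouras et al. (2025) does not hold as stated for general losses, and that changing the step size or damping rule cannot restore it.

### 1.2 Notation

We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, $\|\cdot\|$ for the Euclidean norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Singular values $\sigma_i(\cdot)$ are in nonincreasing order. For an orthogonal projector $P$, we put $P^\perp=I-P$. Throughout, $X_t=L_tR_t^\top$ and $E_t=X_t-X_\star$.

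## 2. Related Work

**Preconditioned methods with unknown rank.** For smooth losses, Zhang et al. (2021) introduced damping proportional to the current error, and Xu et al. (2023) combined constant damping with small initialization. For non-smooth losses, the closest works are Giampouras et al. (2025) and Díaz et al. (2025). Theorem 4.1 of the latter scales Polyak's step by a factor controlled by the "weak alignment" modulus of the factorization. This modulus is $O(k^{-1/2})$. Indeed, at balanced factors whose error consists of $k$ excess singular values equal to $x$, the error has norm $\sqrt k\,x$, while the relevant squared singular value of the Jacobian is $2x$. That guarantee is therefore no better than order $k^{1/2}$. We improve the exponent to $1/4$ and prove a lower bound that also applies to their method.

**Lower bounds under overparameterization.** Ding et al. (2021) established sublinear convergence of the vanilla subgradient method in robust sensing with an overestimated rank. Xiong et al. (2024) and Chen et al. (2026) proved sublinear lower bounds for gradient descent with a constant step size. These results concern the dependence on accuracy under a given rule. We are not aware of an earlier lower bound in the excess rank that holds for all damping and step size sequences. Revealing new coordinates at each iteration through the choice of subgradient, as we do, is a classical device (Nemirovski and Yudin, 1983; Nesterov, 2004).

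**Non-standard schedules.** Kelner et al. (2022) and Davis et al. (2024) follow long steps with short steps that repair the damage. Our lower bound measures the cost of such repairs. Altschuler and Parrilo (2024) accelerate gradient descent on separable problems with random step sizes. We randomize the damping, so that the mean preconditioner is a Stieltjes function of the kind treated in Bhatia (1997, Chapter V).

## 3. Problem Formulation

Let $X_\star\in\mathbb R^{m\times n}$ have rank $r\ge1$, and let $r<d\le\min(m,n)$. For a convex loss $f:\mathbb R^{m\times n}\to\mathbb R$, we consider

$$\min_{L\in\mathbb R^{m\times d},\;R\in\mathbb R^{n\times d}}f(LR^\top).$$

Subgradients are supplied by a *selection*, that is, a fixed map $X\mapsto S(X)\in\partial f(X)$.

### 3.1 Admissible Methods

Let $S=S(LR^\top)$. An *admissible step* is of one of two types.

A *spectral step* is

$$L^+=L-SR\,h(R^\top R),\qquad R^+=R-S^\top L\,h(L^\top L),\tag{2}$$

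where $h:(0,\infty)\to(0,\infty)$ satisfies

$$h(x)\text{ is nonincreasing},\qquad x\,h(x)\text{ is nondecreasing}.\tag{3}$$

The value assigned to $h(0)$ has no effect on (2). The choices $h(x)=\eta$, $\eta/x$ and $\eta/(x+\lambda)$ give the vanilla method, ScaledSM and the update (1).

An *LMM step* with parameters $\eta,\lambda>0$ subtracts $\eta(J^*J+\lambda I)^{-1}J^*S$ from $(L,R)$, where $J$ is the Jacobian of $(L,R)\mapsto LR^\top$. Equivalently,

$$L^+=L-\eta ZR,\qquad R^+=R-\eta Z^\top L,\qquad LL^\top Z+ZRR^\top+\lambda Z=S.\tag{4}$$

To *rebalance* is to replace $(L,R)$ by $(U\Sigma^{1/2},V\Sigma^{1/2})$, where $LR^\top=U\Sigma V^\top$ is an SVD with $\Sigma\in\mathbb R^{d\times d}$. This takes $O((m+n)d^2)$ operations, the same order as applying the preconditioners.

A *run* is any sequence of admissible steps, with optional rebalancing between them. The type and the parameters may change at every step. An *admissible method* takes such steps, may return to earlier iterates, and outputs one of its iterates. Every point it produces within $t$ steps is the endpoint of a run of length at most $t$.

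## 4. Preconditioned Subgradient Algorithm with Random Damping

The excess singular values of an iterate may lie at many scales, and the subgradient may be informative about only one of them. Algorithm 1 therefore draws the damping at random after the subgradient has been fixed.

Let $\mu,\chi$ be the constants of Section 5.1, and let $\bar k\ge d-r$. One may always take $\bar k=d$. Define the normalized gap $\gamma(X)=(f(X)-f(X_\star))/\mu$ and the parameters

$$c=2^{-8},\qquad \ell=\log\frac{\chi\bar k}{c},\qquad\theta=\frac{c}{\chi+\ell^2},\qquad M=\frac{\bar k^{1/4}}{\theta},\qquad T_0=\Big\lceil\frac{32M\chi^2}{c}\Big\rceil .$$

**Algorithm 1: OPSA with random damping**

**Input:** $\hat X_0$ of rank at most $d$, and $f(X_\star),\mu,\chi,\bar k$.

For rounds $j=0,1,\dots$, as long as $\gamma(\hat X_j)>0$:

1. Set $X_0=\hat X_j$, $\rho=\gamma(X_0)/2$, $\eta=c\rho/(\mu\chi^2)$ and $\Lambda=M\rho/\theta^2$.
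2. For $t=0,\dots,T_0-1$:
   - Rebalance the factors of $X_t$ and obtain $S_t=S(X_t)$.
   - With probability $1/2$, set $(\eta_t,\lambda_t)=(2\eta,\Lambda)$. Otherwise draw $\log\xi$ uniformly from $[-\ell,\ell]$ and set
   $$\eta_t=\frac{8\ell\theta}{\pi}\,\frac{\xi}{1+\xi^2}\,\eta,\qquad\lambda_t=\rho\,\xi^2.$$
   - Apply the update (1).
3. Let $\hat X_{j+1}$ be a point of smallest loss among $X_0,\dots,X_{T_0}$.

## 5. Convergence Analysis

### 5.1 Landscape Assumptions

We use the assumptions of Tong et al. (2021) and Giampouras et al. (2025), and write the Lipschitz constant as $\chi\mu$ with $\mu>0$ and $\chi\ge1$.

**Assumption 5.1** (Restricted Lipschitz Continuity). If $\operatorname{rank}(X-X')\le2d$, then $|f(X)-f(X')|\le\chi\mu\|X-X'\|_F$.

**Assumption 5.2** (Restricted Sharpness). If $\operatorname{rank}(X)\le d$, then $f(X)-f(X_\star)\ge\mu\|X-X_\star\|_F$.

### 5.2 Main Results

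**Theorem 5.3** (Lower bound for all parameter sequences). *Let $0<\delta\le1/8$, $\chi\ge2^{15}/\delta^2$ and $e_0>0$. Let $k=d-r\ge1$, let $T\geq1$ be an integer, and suppose $\min(m,n)\ge r+k(T+1)^2$. For every $X_\star$ of rank $r$ there exist*

- *a convex loss satisfying Assumptions 5.1 and 5.2 with $\mu=1$, even without the rank restrictions,*
- *a subgradient selection, and*
- *factors with $L_0^\top L_0=R_0^\top R_0$ and $\|X_0-X_\star\|_F=e_0$,*

*such that every run from $(L_0,R_0)$ satisfies, for all $t\le T$,*

$$f(X_t)-f(X_\star)=\|X_t-X_\star\|_F\ \ge\ e_0\exp\Big(-\frac{10^5\,t}{\delta^{5/2}\chi^{3/2}k^{1/4-\delta}}\Big).$$

**Theorem 5.4** (Convergence of Algorithm 1). *Let $f$ be convex and satisfy Assumptions 5.1 and 5.2, and suppose that*

$$\gamma(\hat X_0)\le\theta^4\,\bar k^{-1/4}\,\sigma_r(X_\star).\tag{5}$$

*Then, for every subgradient selection,*

$$\mathbb E\|\hat X_j-X_\star\|_F\le\mathbb E\,\gamma(\hat X_j)\le(3/4)^j\,\gamma(\hat X_0).$$

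*Each round has $T_0=O(\chi^2(\chi+\log^2\bar k)\,\bar k^{1/4})$ iterations.*

The proofs are in the supplementary material. Neither $T_0$ nor (5) involves $\sigma_1(X_\star)$ or the ambient dimensions.

**Technical innovation.** The following informal calculation explains the exponent. Suppose that an error of norm $e$ consists of $k$ singular values equal to $e/\sqrt k$. Shrinking them by a fraction $p$ requires $h\approx p\sqrt k$ in (2). The subgradient may also have a component of constant size that acts on a single column. Since both factors move, this component creates a singular value of order $h^2e/\sqrt k=p^2\sqrt k\,e$, which exceeds $e$ unless $p\lesssim k^{-1/4}$.

A method could accept this increase and repair it later. To exclude that, we perturb groups of columns of all dyadic sizes at once, and construct a potential that accounts for the cost of all later repairs. A sign invariant then shows that the perturbed directions of all runs are subgradients of one convex function. For the upper bound, the mean preconditioner is matched to a Schatten-$3/2$ potential, and $k^{1/4}$ arises from Hölder's inequality.

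**Corollary 5.5.** *Theorem 5.4 of Giampouras et al. (2025) is false as stated. It remains false if OPSA is replaced by any admissible method, or if its contraction factor is replaced by any function of $\chi$ with values in $(0,1)$.*

*Proof.* That theorem asserts $\|E_t\|_F\le C_0(1-0.12/\chi^2)^{t/2}$, with $C_0$ independent of $m,n$, when $\sigma_r(X_\star)=1$ and the initial factors are close enough to balanced factors of $X_\star$. Take $\delta=1/8$ and $\chi=2^{21}$ in Theorem 5.3, and take $k$ so large that our lower bound decays more slowly than the asserted rate. The initial factors of Section A.1 converge to balanced factors of $X_\star$ as $e_0\to0$, uniformly in $T$. Fix $e_0$ small enough for the initialization condition, and then take $T$ large. Polyak's step is admissible on this instance, because the gap and $S_tR_t$ are nonzero. ∎

**Remark 5.6.** One step that fails in that paper is Lemma A.2.2, which bounds its factor distance by a multiple of $\|X-X_\star\|_F$. When $d>r$, the square of that distance is at least $2\lambda\sigma_{r+1}(X)$. For fixed $k$, it is thus of order $e_0$ at our initialization, whereas the lemma requires order $e_0^2$.

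**Remark 5.7.** The adversarial selection lets one instance defeat all runs at once. If a run is generated by a fixed deterministic rule from the values and subgradients observed along it, the loss can instead be made differentiable at $X_0,\dots,X_{T-1}$, at the price of doubling $\chi$. See Section A.3.

### 5.3 Iteration Complexity

Let $\mathsf T(k,\chi,\epsilon)$ be the smallest number of steps in which some admissible method reduces the gap by a factor $\epsilon$ with probability at least $1/2$. The method is given $f(X_\star),\mu,\chi,k$. It must succeed in all dimensions, for all convex losses satisfying Assumptions 5.1 and 5.2 with $d-r=k$, all selections, and all initializations satisfying (5) with $\bar k=k$.

**Corollary 5.8** (Iteration Complexity). *For $0<\delta\le1/8$, $\chi\ge2^{15}/\delta^2$ and $0<\epsilon\le1/2$,*

$$10^{-5}\delta^{5/2}\chi^{3/2}k^{1/4-\delta}\ \le\ \frac{\mathsf T(k,\chi,\epsilon)}{\log(1/\epsilon)}\ \le\ C\chi^2(\chi+\log^2k)\,k^{1/4},$$

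*where $C$ is an absolute constant.*

*Proof.* For the lower bound, apply Theorem 5.3 with $e_0$ small enough for (5). For the upper bound, apply Theorem 5.4 and Markov's inequality. ∎

For fixed $\chi\ge2^{21}$, the choice $\delta=(2^{15}/\chi)^{1/2}$ places the exponent of $k$ between $1/4-182/\sqrt\chi$ and $1/4$. For $k\ge256$ and $\chi=2^{15}\log_2^2k$, the choice $\delta=1/\log_2k$ shows that $\mathsf T$ equals $k^{1/4}\log(1/\epsilon)$ up to powers of $\log k$.

## 6. Conclusions

For general sharp convex losses with large $\chi$, preconditioning of the form (2) or (4) has a worst-case cost polynomial in the excess rank, however it is tuned. The optimal exponent tends to $1/4$ as $\chi$ grows, and random damping attains $1/4$ locally.

The lower bound is specific to this class of methods. It does not cover momentum, alternating updates or rank truncation. The hard loss is also not constructed as an $\ell_1$ sensing loss, so the result does not conflict with good performance under Gaussian measurements. We have not optimized the constants, and our bounds do not determine the optimal dependence on $\chi$.

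---

# Supplementary Materials

## A.1 Formulation of the Hard Problem

Let $q=2^A$ be the largest power of two not exceeding $k$, and set

$$\alpha=\tfrac14-\delta\ge\tfrac18,\qquad K=(\delta\chi/12)^2,\qquad\beta=\delta K^{3/4}/512 .$$

The assumption on $\chi$ gives $\sqrt K\ge2048/\delta$. We repeatedly use $\sum_{j\ge0}2^{-yj}\le2/y$ for $0<y\le1$.

**Perturbation sizes.** Let $x\in(0,\infty)^q$, $e=\|x\|$ and $s_i=x_i/e$. To define $\nu(x)$, relabel the coordinates so that $x_1\ge\dots\ge x_q$, breaking ties by the original index. For $0\le a\le A$, put

$$z_a=2^{a/2}x_{2^a}\le e,\qquad W_a=\max_{a\le a'\le A}2^{\delta(a'-a)}z_{a'} .$$

Call $a$ a *record* if $W_a=z_a$, and list the records as $a_0<\dots<a_J=A$. For $0\le b\le a_j$, let

$$I_{j,b}=\{i:\ 2^{a_j}-2^{a_j-b}<i\le2^{a_j}\},\qquad|I_{j,b}|=2^{a_j-b}.$$

Define $\nu_i=\nu_i(x)>0$ by

$$\nu_i^2=Ks_i^2+K\sum_{j=0}^J\sum_{b=0}^{a_j}2^{-\delta j/2-\delta b}\,\frac{\mathbf 1\{i\in I_{j,b}\}}{|I_{j,b}|}.\tag{6}$$

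Then

$$\nu_i\ge s_i,\qquad\|\nu\|^2\le K(1+8/\delta^2)\le9K/\delta^2.\tag{7}$$

**Initialization.** Admissible steps commute with orthogonal changes of the row and column bases. We may therefore assume $X_\star=\operatorname{diag}(\Sigma_\star,0)$, with $\Sigma_\star\in\mathbb R^{r\times r}$ positive diagonal. We work in the leading square block of size $r+q(T+1)^2$. All rows and columns outside it remain zero.

After the first $r$ coordinates, split the space into $q$ orthogonal *blocks*. Each block has an orthonormal basis $\{w_{t,g}:0\le t,g\le T\}$, to which all statements about entries refer. The span of the vectors with first index $t$ is *layer* $t$.

Take $L_0=R_0$. Its first $r$ columns are those of $X_\star^{1/2}$. For $1\le i\le q$, column $r+i$ is $(e_0/\sqrt q)^{1/2}w_{0,0}$ in block $i$. The remaining columns are zero.

**Directions.** We first define *formal runs*, in which admissible steps are applied, without rebalancing, to prescribed matrices $S_t$. Section A.3 shows that these matrices are subgradients.

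At time $t$ we will have $L_t=R_t$, with only columns $r+1,\dots,r+q$ changed. Column $r+i$ is a vector $u_t$ in block $i$, and it carries an integer $g_t\in[0,t]$, with $g_0=0$. We suppress $i$ when discussing one block. Let $\hat u_t$ be the projection of $u_t$ onto layers $g_t,\dots,t$. We maintain the following invariant, which holds at $t=0$.

**(I)** The last nonzero layer of $u_t$ is $t$. The nonzero entries of $\hat u_t$ have a common sign $\varsigma_t$, and $\|\hat u_t\|^2\ge\|u_t\|^2/2$.

Let $x_i=\|u_t\|^2$ in block $i$. The matrix $E_t$ is block diagonal with blocks $u_tu_t^\top$, so $\|E_t\|_F=\|x\|=e$. For $t<T$, define in block $i$

$$v=\frac{\varsigma_t\|u_t\|}{\|\hat u_t\|^2}\,\hat u_t,\qquad w=w_{t+1,g_t},\qquad N_t^{(i)}=\nu_i(x)\,\big(vw^\top+wv^\top+3ww^\top\big).$$

The vector $v$ is entrywise nonnegative, $\|v\|\le\sqrt2$, and $\langle v,u_t\rangle=\varsigma_t\|u_t\|$. Set

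$$N_t=\sum_{i=1}^qN_t^{(i)},\qquad S_t=\frac{E_t}{\|E_t\|_F}-N_t .$$

Since $v\perp w$, (7) gives

$$\|N_t\|_F\le\sqrt{13}\,\|\nu\|\le11\sqrt K/\delta\le\chi-1.\tag{8}$$

**Effect of a step.** The symmetric matrix $S_t$ annihilates the first $r$ columns of $L_t$, and $S_tu_t=s_iu_t-\nu_i\varsigma_t\|u_t\|w$. We claim that every admissible step preserves $L=R$, fixes the first $r$ columns and the zero columns, and gives

$$u_{t+1}=(1-p_i)u_t+\tilde h_i\nu_i\varsigma_t\|u_t\|\,w,\qquad p_i=h(x_i)s_i,\qquad\tilde h_i\ge h(x_i),\tag{9}$$

for some $h$ satisfying (3).

For a spectral step this holds with $\tilde h_i=h(x_i)$, because $L_t^\top L_t$ is diagonal. For an LMM step, the unique solution $Z$ of (4) is symmetric. Each column $u$ of $L_t$ satisfies $X_tu=\|u\|^2u$, and hence

$$\big(X_t+(\|u\|^2+\lambda)I\big)Zu=S_tu.$$

Since $X_tw=0$, the claim follows with $h(x)=\eta/(2x+\lambda)$ and $\tilde h_i=\eta/(x_i+\lambda)$.

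If $p_i\le1$, set $g_{t+1}=g_t$. The old entries do not change sign and the new entry has sign $\varsigma_t$, so (I) persists. If $p_i>1$, set $g_{t+1}=t+1$. In this case (7) gives

$$\tilde h_i\nu_i\ge p_i>|1-p_i|.\tag{10}$$

The new entry thus carries at least half of $\|u_{t+1}\|^2$, and (I) persists again. This completes the definition of formal runs.

## A.2 Auxiliary Lemmata

**Lemma A.2.1** (Compatibility of all runs). *Let $N_t$, $t<T$, come from a formal run. Then $\langle N_t,E_t\rangle=0$, and $\langle N_t,E'\rangle\ge0$ for every error $E'$ of every formal run of length at most $T$. Moreover, $S_t$ is determined by $X_t$ alone.*

*Proof.* Work in one block. For any vector $u'$,

$$u'^\top N_t^{(i)}u'=\nu_i\,b\,\big(2\langle v,u'\rangle+3b\big),\qquad b=\langle w,u'\rangle.\tag{11}$$

This vanishes if $b=0$, and in particular for $u'=u_t$.

Let $u'=u'_{t'}$ come from a second run, and suppose $b\ne0$. Then $t'\ge t+1$. By (9), the projection of $u'$ onto layers $0,\dots,t+1$ is a nonzero multiple of $u'_{t+1}$. As (11) depends only on this projection, we may assume $u'=u'_{t+1}$. Since $b\neq0$, the second run used the same vector $w$, so $g'_t=g_t$. There are two cases for its step at time $t$.

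- If $p_i'\le1$, the nonzero entries of $u'$ in layers $g_t,\dots,t+1$ have a common sign. The vector $v$ is nonnegative and supported in these layers, so $b\langle v,u'\rangle\ge0$.
- If $p_i'>1$, then (10) gives $|\langle v,u'\rangle|\le\sqrt2\,|1-p_i'|\,\|u'_t\|\le\sqrt2\,|b|$. Since $3>2\sqrt2$, (11) is nonnegative.

Summing over the blocks proves the first two assertions.

Finally, $X_t$ determines each $u_t$ up to sign. The time $t$ is the last nonzero layer. For $t\ge1$, the only nonzero entry of that layer identifies $g_{t-1}$. We have $g_t=t$ if layers $g_{t-1},\dots,t$ contain entries of both signs, and $g_t=g_{t-1}$ otherwise. Thus $X_t$ determines $x$, $v$ and $w$, and hence $S_t$. ∎

**Lemma A.2.2** (Bounded progress). *Define*

$$\Psi(x)=\sum_{a=0}^A2^{\alpha a}\log W_a(x),\qquad\Theta(x)=K\log\|x\|+\beta\,\Psi(x).$$

*Let $h$ satisfy (3), let $p_i=h(x_i)s_i$, and suppose that*

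$$x_i^+\ge x_i\big[(1-p_i)^2+h(x_i)^2\nu_i^2\big]\quad\text{for all }i.\tag{12}$$

*Then $\Theta(x^+)\ge\Theta(x)-3$.*

*Proof.* Label the coordinates so that $x$ is nonincreasing. We write $z_a^+,W_a^+,e^+$ for the quantities associated with $x^+$ after sorting.

*Step 1: records.* We have $W_a=\max\{z_a,2^\delta W_{a+1}\}$ for $a<A$. With $a_{-1}=-1$, it follows that

$$W_a=2^{\delta(a_j-a)}z_{a_j}\qquad\text{for }a_{j-1}<a\le a_j.\tag{13}$$

Since $a_0$ and $a_j$ are records and every $z_a$ is at most $e$,

$$z_{a_j}\le2^{-\delta j}e,\qquad W_{a_j-b}\le2^{\delta b}e\quad(0\le b\le a_j).\tag{14}$$

For $j\ge1$ we have $z_{a_j-1}\le z_{a_{j-1}}\le2^{-\delta(j-1)}e$. The resulting bound on $z_{a_j-1}$ also holds for $j=0$ when $a_0\ge1$. Therefore

$$s_i\le2\cdot2^{-a_j/2-\delta j}\qquad\text{for }i\ge2^{a_j-1}.\tag{15}$$

If $a_j=0$, then $j=0$ and (15) is trivial.

*Step 2: the decrease of $\Psi$.* For $p\ge0$ and $\kappa\ge1$,

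$$(1-p)^2+\kappa p^2\ge\max\Big\{1-2p+2p^2,\ \frac{\kappa}{1+\kappa}\Big\}\ge\exp\big(-\min\{2p,1/\kappa\}\big).$$

Taking $\kappa=\nu_i^2/s_i^2\ge K$ in (12) gives

$$x_i^+\ge x_i\exp\big(-\min\{2p_i,\ s_i^2/\nu_i^2\}\big)\ge x_i\exp(-1/K).\tag{16}$$

In particular, $K\log(e^+/e)\ge-1$. Define

$$y_j=\min\big\{2^{\delta j/4}p_{2^{a_j}},\ 1/K\big\},\qquad Y=\max_j2^{\alpha a_j}y_j .$$

Fix $j$, put $i_0=2^{a_j}$, and let $i\le i_0$. If $x_i\ge2x_{i_0}$, then $x_i^+\ge x_{i_0}$ by (16). Otherwise $p_i\le2p_{i_0}$, because $h$ is nonincreasing. In that case (14) and the term $(j,0)$ of (6) also give

$$\frac{s_i^2}{\nu_i^2}\le\frac{4\cdot2^{-2\delta j}/i_0}{K2^{-\delta j/2}/i_0}\le\frac{4\cdot2^{-\delta j/4}}{K}.$$

In both cases $x_i^+\ge x_{i_0}\exp(-4\cdot2^{-\delta j/4}y_j)$. This holds for $i_0$ coordinates, so

$$z^+_{a_j}\ge z_{a_j}\exp(-4\cdot2^{-\delta j/4}y_j).$$

By (13), the same factor bounds $W_a^+/W_a$ from below for $a_{j-1}<a\le a_j$. Since $\sum_{a\le a_j}2^{\alpha a}\le16\cdot2^{\alpha a_j}$, we obtain

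$$\sum_a2^{\alpha a}\min\Big\{0,\log\frac{W_a^+}{W_a}\Big\}\ge-64\,Y\sum_j2^{-\delta j/4}\ge-\frac{512\,Y}{\delta}.\tag{17}$$

*Step 3: coordinates that grow.* Let $j$ attain the maximum defining $Y$, and write $a=a_j$ and $y=y_j$. Let $i\in I_{j,b}$, where $1\le b\le a$ or $b=a$. Then (15) applies to $i$. Since $xh(x)$ is nondecreasing, $p_i\ge p_{2^a}\ge2^{-\delta j/4}y$. Hence

$$x_ih(x_i)^2=\frac{e\,p_i^2}{s_i}\ge\tfrac12\,e\,y^2\,2^{a/2+\delta j/2}.$$

Keeping only the term $Ks_i^2$ and the term $(j,b)$ of (6), we get from (12)

$$x_i^+\ge x_i\exp(-1/K)+\tfrac12Ky^2\,2^{(1-\delta)b-a/2}\,e.\tag{18}$$

*Step 4: the case $\sqrt K\,Y\ge3$.* Let $b$ be the least nonnegative integer with $\sqrt K\,y\,2^{\alpha b}\ge3$. Then $b\le a$. Also $b\ge1$, because $\sqrt K\,y\le1$. Minimality gives $\sqrt K\,y\,2^{\alpha b}<4$.

Inequality (18) holds for $2^{a-b}$ coordinates. Together with (14), it gives

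$$W^+_{a-b}\ge z^+_{a-b}\ge\tfrac12Ky^2\,2^{2\alpha b}\cdot2^{\delta b}e\ge\tfrac92\,W_{a-b}.$$

The term of $\Psi$ with index $a-b$ therefore increases by at least

$$2^{\alpha(a-b)}\ge\sqrt K\,Y/4\ge512\,Y/\delta.$$

By (17), $\Psi(x^+)\ge\Psi(x)$, and so $\Theta(x^+)\ge\Theta(x)-1$.

*Step 5: the case $\sqrt K\,Y<3$.* Use (18) with $b=a$. For $i=2^a$, it gives $x_i^+\ge x_i\exp(-1/K)+KY^2e/2$. Applying (16) to the other coordinates,

$$(e^+)^2\ge\exp(-2/K)\,\big(1+K^2Y^4/4\big)\,e^2 .$$

Here $K^2Y^4/4\le81/4$, and $\log(1+u)\ge u/7$ on $[0,81/4]$. Combining this with (17), and writing $\tilde Y=K^{3/4}Y$,

$$\Theta(x^+)-\Theta(x)\ge-1+\frac{\tilde Y^4}{56}-\tilde Y\ge-1-\tfrac34\,14^{1/3}>-3 .\qquad∎$$

The last lemma is a standard form of Klein's trace inequality.

**Lemma A.2.3.** *Let $\psi\in C^2(\mathbb R)$ be even, with $\psi(0)=0$ and $\psi''\le B$ on $[-b,b]$. Let $F=U\Sigma V^\top$ be an SVD, and suppose $\|F\|_{op}\le b$ and $\|F+D\|_{op}\le b$. Then*

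$$\sum_i\psi(\sigma_i(F+D))\le\sum_i\psi(\sigma_i(F))+\langle U\psi'(\Sigma)V^\top,D\rangle+\tfrac B2\|D\|_F^2 .$$

*Proof.* Let $H,H'$ be symmetric, with orthonormal eigenbases $(u_i),(u'_j)$ and eigenvalues $a_i,a'_j\in[-b,b]$. Then

$$\operatorname{tr}\big[\psi(H')-\psi(H)-\psi'(H)(H'-H)\big]=\sum_{i,j}\langle u_i,u_j'\rangle^2\big[\psi(a_j')-\psi(a_i)-\psi'(a_i)(a'_j-a_i)\big].$$

By Taylor's theorem, this is at most $\frac B2\sum_{i,j}\langle u_i,u_j'\rangle^2(a_j'-a_i)^2=\frac B2\|H'-H\|_F^2$. Apply this to the symmetric dilations of $F$ and $F+D$, and divide by two. ∎

## A.3 Proof of the Lower Bound

**Proof of Theorem 5.3.** Let $\mathcal C\subset\mathbb R^{m\times n}$ be the closed convex cone generated by the errors of all formal runs of length at most $T$. With distance measured in the Frobenius norm, define

$$f(X)=\|X-X_\star\|_F+(\chi-1)\operatorname{dist}(X-X_\star,\mathcal C).$$

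This function is convex and $\chi$-Lipschitz. It satisfies $f(X_\star)=0$ and $f(X)\ge\|X-X_\star\|_F$, with equality along formal runs.

By Lemma A.2.1, $\langle N_t,\cdot\rangle\ge0$ on $\mathcal C$. With (8), this gives $-\langle N_t,H\rangle\le(\chi-1)\operatorname{dist}(H,\mathcal C)$ for every matrix $H$. Hence

$$\langle S_t,H\rangle\le f(X_\star+H),$$

with equality at $H=E_t$. It follows that $S_t\in\partial f(X_t)$.

By the last assertion of Lemma A.2.1, the prescription $S(X_t)=S_t$ is consistent across all formal runs. Extend it arbitrarily to a selection. By induction, every run of length at most $T$ without rebalancing is a formal run. Since $L_t=R_t$, rebalancing multiplies both factors on the right by one orthogonal matrix. Steps (2) and (4) commute with this operation, so rebalancing does not change the products $X_t$.

Let $x^{(t)}$ be the vector of squared norms of the columns $u_t$. By (9), consecutive vectors satisfy (12). Lemma A.2.2 gives

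$$\Theta(x^{(t)})\ge\Theta(x^{(0)})-3t.$$

For every $x$ we have $W_a(x)\le2^{\delta(A-a)}\|x\|$, with equality at the constant vector $x^{(0)}$. Consequently,

$$-3t\le\Theta(x^{(t)})-\Theta(x^{(0)})\le\Big(K+\beta\sum_{a=0}^A2^{\alpha a}\Big)\log\frac{\|E_t\|_F}{e_0}.$$

The coefficient on the right is at least

$$\beta q^\alpha\ge\frac{\delta^{5/2}\chi^{3/2}k^\alpha}{512\cdot12^{3/2}\cdot2^{1/4}}\ge3\cdot10^{-5}\,\delta^{5/2}\chi^{3/2}k^{\alpha}.$$

This proves the theorem. ∎

**Proof of Remark 5.7.** Run the given rule on the instance above, and set

$$\tilde f(X_\star+H)=\max\Big\{\tfrac12\|H\|_F,\ \max_{t<T}\langle S_t,H\rangle\Big\}.$$

This loss is convex, $\chi$-Lipschitz and $\frac12$-sharp. For $t'\ne t$, the errors $E_{t'}$ and $E_t$ have different last layers and are not proportional. Lemma A.2.1 gives

$$\langle S_{t'},E_t\rangle\le\frac{\langle E_{t'},E_t\rangle}{\|E_{t'}\|_F}<\|E_t\|_F=\langle S_t,E_t\rangle\qquad(t,t'<T).$$

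Thus $\tilde f$ is differentiable at $X_t$, with value $f(X_t)$ and gradient $S_t$. The rule therefore produces the same run on $\tilde f$. ∎

## A.4 Proof of Convergence of Algorithm 1

Rescale $f$ so that $\mu=1$. Write $\sigma=\sigma_r(X_\star)$ and fix one round. The gap does not increase between rounds, so (5) gives

$$2M\rho\le\theta^3\sigma,\qquad\Lambda\le\theta\sigma/2.\tag{19}$$

By convexity and Assumption 5.1, every subgradient $S$ satisfies

$$|\langle S,H\rangle|\le\chi\|H\|_F\qquad\text{if }\operatorname{rank}(H)\le2d.\tag{20}$$

**The potential.** Let $P,Q$ be the projectors onto the column and row spaces of $X_\star$. For $X$ of rank at most $d$, write $E=X-X_\star$, $e=\|E\|_F$ and $\gamma=\gamma(X)\ge e$. Define $\Phi=\Phi_1+\Phi_2$, where

$$\Phi_1(X)=\tfrac14\|PEQ\|_F^2+\tfrac12\|PEQ^\perp\|_F^2+\tfrac12\|P^\perp EQ\|_F^2,$$

$$\Phi_2(X)=\sum_{i>r}\phi(\sigma_i(X)),\qquad\phi(z)=\frac1\theta\Big(\frac{z^2}{4}+\frac{\sqrt\rho\,z^{3/2}}{3}\Big).$$

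The gradient of $\Phi_1$ is $G=\frac12PEQ+PEQ^\perp+P^\perp EQ$. It satisfies

$$\|G\|_F\le e,\qquad PG+GQ=E-P^\perp EQ^\perp.\tag{21}$$

Let $X=U\Sigma V^\top$ be the SVD used for rebalancing. Let $X_{\rm tail}=U_2\Sigma_2V_2^\top$ be its part with indices $i>r$. By the Eckart–Young theorem, $\|X_{\rm tail}\|_F\le e$. Let $P_1,Q_1$ be the projectors onto the leading $r$ left and right singular vectors.

**Lemma A.4.1.** *If $e\le2M\rho$, then $\sigma_r(X)\ge\sigma/2$ and*

$$\|P_1-P\|_{op}\le\theta,\quad\|Q_1-Q\|_{op}\le\theta,\quad\|P^\perp EQ^\perp-X_{\rm tail}\|_F\le4\theta e,\quad\Phi(X)\ge e^2/16 .$$

*Proof.* The bound on $\sigma_r(X)$ follows from Weyl's inequality and (19). The matrix $P_1^\perp X_\star=X_{\rm tail}-P_1^\perp E$ has Frobenius norm at most $2e$. As $P$ and $P_1$ have equal rank,

$$\|P_1-P\|_{op}=\|P_1^\perp P\|_{op}\le2e/\sigma\le\theta.$$

The same argument applies to $Q_1$. Next,

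$$P_1^\perp EQ_1^\perp-X_{\rm tail}=-(P_1^\perp X_\star)\,QQ_1^\perp$$

has Frobenius norm at most $2\theta e$. Replacing $P_1,Q_1$ by $P,Q$ on the left costs at most another $2\theta e$. Finally,

$$\Phi(X)\ge\tfrac14\|E-P^\perp EQ^\perp\|_F^2+\tfrac14\|X_{\rm tail}\|_F^2\ge\tfrac18(1-4\theta)^2e^2\ge e^2/16.\qquad∎$$

**Lemma A.4.2.** *Suppose $\gamma\ge\rho$ and $e\le M\rho$. Then one iteration of Algorithm 1 from $X$ satisfies $\|X^+-X\|_F\le\rho$ and*

$$\mathbb E\,\Phi(X^+)\le\Phi(X)-\tfrac12\eta\gamma .$$

*Proof.* The expectation is over $(\eta_t,\lambda_t)$, with $X$ and $S$ fixed.

*Step 1: the size of the step.* Put $p(z)=\eta_tz/(z+\lambda_t)$ and $\omega=c\theta\eta\le c\rho$. Both branches of the algorithm satisfy

$$\eta_t\le2\eta,\qquad\frac{\chi^2\eta_t^2}{4\lambda_t}\le\omega .$$

Indeed, $\chi^2\eta=c\rho$ and $\ell\theta\le\ell^2\theta\le c$. The second quantity equals $c\eta\theta^2/M$ in the first branch, and is at most $(16/\pi^2)\ell^2\theta^2c\eta$ in the second.

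By (20), $\|SV\|_F\le\chi$ and $\|S^\top U\|_F\le\chi$. The increments of the factors are

$$D_L=-\eta_tSV\Sigma^{1/2}(\Sigma+\lambda_tI)^{-1},\qquad D_R=-\eta_tS^\top U\Sigma^{1/2}(\Sigma+\lambda_tI)^{-1}.$$

Since $z/(z+\lambda)^2\le1/(4\lambda)$, we have $\|D_L\|_F^2\le\omega$ and $\|D_R\|_F^2\le\omega$. Moreover,

$$X^+-X=-Up(\Sigma)U^\top S-SVp(\Sigma)V^\top+D_LD_R^\top .$$

Thus $\|X^+-X\|_F\le4\eta\chi+\omega\le\rho$.

*Step 2: the change of $\Phi_1$.* The Hessian of $\Phi_1$ is bounded by the identity. Also,

$$e\,\omega+\tfrac12(4\eta\chi+\omega)^2\le\gamma\omega+16\eta^2\chi^2+\omega^2\le18c\eta\gamma.$$

Therefore

$$\Phi_1(X^+)\le\Phi_1(X)-\big\langle S,\ Up(\Sigma)U^\top G+GVp(\Sigma)V^\top\big\rangle+18c\eta\gamma.\tag{22}$$

*Step 3: the change of $\Phi_2$.* Let $L_2^+,R_2^+$ be the last $d-r$ columns of the updated factors, before rebalancing. The matrix $X^+-L_2^+R_2^{+\top}$ has rank at most $r$, so $\sigma_{r+i}(X^+)\le\sigma_i(L_2^+R_2^{+\top})$. For $a\in\{3/2,2\}$, Hölder's inequality for Schatten norms and the arithmetic–geometric mean inequality give

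$$\sum_i\sigma_i(L_2^+R_2^{+\top})^a\le\tfrac12\sum_i\sigma_i(L_2^+)^{2a}+\tfrac12\sum_i\sigma_i(R_2^+)^{2a}.$$

With $\psi(s)=\phi(s^2)$, it follows that

$$\Phi_2(X^+)\le\tfrac12\sum_i\psi(\sigma_i(L_2^+))+\tfrac12\sum_i\psi(\sigma_i(R_2^+)).$$

Apply Lemma A.2.3 at $U_2\Sigma_2^{1/2}$ and at $V_2\Sigma_2^{1/2}$. All singular values involved are at most $\sqrt e+\sqrt\omega\le2\sqrt\gamma$. On this range,

$$\psi''(s)=\theta^{-1}(3s^2+2\sqrt\rho\,|s|)\le16\gamma/\theta.$$

Using $\psi'(\sqrt z)=2\sqrt z\,\phi'(z)$ and $8\gamma\omega/\theta=8c\eta\gamma$, we obtain

$$\Phi_2(X^+)\le\Phi_2(X)-\big\langle S,\ 2U_2\phi'(\Sigma_2)p(\Sigma_2)V_2^\top\big\rangle+8c\eta\gamma.\tag{23}$$

*Step 4: the mean preconditioner.* Let $\bar p(z)=\mathbb E\,p(z)/\eta$. Then $\bar p(0)=0$, and for $z>0$,

$$\bar p(z)=\frac z{z+\Lambda}+\frac{2\theta}\pi\int_{\exp(-\ell)}^{\exp(\ell)}\frac{z\,d\xi}{(1+\xi^2)(z+\rho\xi^2)}=\frac z{z+\Lambda}+\theta\Big(\frac{z}{z+\sqrt{\rho z}}-\zeta(z)\Big).$$

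Here we used $\int_0^\infty\frac{d\xi}{(1+\xi^2)(a^2+\xi^2)}=\frac{\pi}{2a(1+a)}$ for $a>0$. The last bracket lies in $[0,1]$, and the truncation error satisfies

$$0\le\zeta(z)\le\frac4\pi\exp(-\ell)\le\frac{2c}{\chi\bar k}.$$

Adding (22) and (23) and taking expectations,

$$\mathbb E\,\Phi(X^+)\le\Phi(X)-\eta\langle S,H\rangle+26c\eta\gamma,\tag{24}$$

where

$$H=U\bar p(\Sigma)U^\top G+GV\bar p(\Sigma)V^\top+2U_2\phi'(\Sigma_2)\bar p(\Sigma_2)V_2^\top .$$

*Step 5: $H$ is close to $E$.* By (19), $|\bar p(z)-1|\le\theta$ for $z\ge\sigma/2$. For $z\le M\rho=\theta^2\Lambda$, we have $0\le\bar p(z)\le2\theta$. Lemma A.4.1 then gives

$$\|U\bar p(\Sigma)U^\top-P\|_{op}\le3\theta,\qquad\|V\bar p(\Sigma)V^\top-Q\|_{op}\le3\theta .$$

By (21), the sum of the first two terms of $H$ is within $6\theta e$ of $E-P^\perp EQ^\perp$ in Frobenius norm. By Lemma A.4.1, it is within $10\theta e$ of $E-X_{\rm tail}$.

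For $0<z\le e$ we have $z+\sqrt{\rho z}\le\min\{2\theta^2\Lambda,2\gamma\}$. Since $2\phi'(z)=(z+\sqrt{\rho z})/\theta$,

$$|2\phi'(z)\bar p(z)-z|=(z+\sqrt{\rho z})\,\Big|\frac{z}{\theta(z+\Lambda)}-\zeta(z)\Big|\le2\theta z+\frac{4c\gamma}{\chi\bar k}.$$

There are at most $\bar k$ tail singular values, so the third term of $H$ is within $2\theta e+4c\gamma/\chi$ of $X_{\rm tail}$. As $\theta\le c/\chi$, we conclude that

$$\|H-E\|_F\le16c\gamma/\chi.$$

The columns of $H-E$ lie in $\operatorname{range}(U)+\operatorname{range}(P)$, which has dimension at most $2d$. Convexity gives $\langle S,E\rangle\ge\gamma$, so (20) yields $\langle S,H\rangle\ge(1-16c)\gamma$. Substituting in (24) and using $42c\le1/2$ proves the lemma. ∎

**Proof of Theorem 5.4.** At the start of a round, $e\le2\rho$. Hölder's inequality gives $\sum_{i>r}\sigma_i(X_0)^{3/2}\le\bar k^{1/4}e^{3/2}$, and therefore

$$\Phi(X_0)\le(2+\theta^{-1}+M)\rho^2\le4M\rho^2 .$$

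Let $\tau$ be the first $t$ at which $\gamma(X_t)\le\rho$, or $\|E_t\|_F>M\rho$, or $t=T_0$. Summing Lemma A.4.2 up to this bounded stopping time gives

$$\mathbb E\,\Phi(X_\tau)+\frac{c\rho^2}{2\chi^2}\,\mathbb E\,\tau\le4M\rho^2 .$$

Both terms on the left are nonnegative. By Markov's inequality,

$$\mathbb P(\tau=T_0)\le\frac{8M\chi^2}{c\,T_0}\le\frac14 .$$

If $\|E_\tau\|_F>M\rho$, then $\tau\ge1$, and Lemma A.4.2 gives $\|E_\tau\|_F\le2M\rho$. Lemma A.4.1 then gives $\Phi(X_\tau)\ge M^2\rho^2/16$. Since $M\ge256$,

$$\mathbb P\big(\|E_\tau\|_F>M\rho\big)\le\frac{64}{M}\le\frac14 .$$

Thus $\gamma(X_\tau)\le\rho=\gamma(\hat X_j)/2$ with probability at least $1/2$. The round returns its best iterate, so the gap never increases, and

$$\mathbb E\big[\gamma(\hat X_{j+1})\mid\hat X_j\big]\le\tfrac34\,\gamma(\hat X_j).$$

Iterating this inequality and using Assumption 5.2 proves the rate. The bound on $T_0$ follows from $\ell^2=O(\chi+\log^2\bar k)$. ∎
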